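# A Short Proof of the Convergence Rate of the Generalized Multiplicative Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider maximizing a concave, 1-logarithmically-homogeneous and gradient log-convex function over the trace-one slice of a symmetric cone. Zhao proved that the generalized multiplicative gradient method, started at a relative interior point $x^0$, has objective gap at most $\ln(1/\lambda_{\min}(x^0))/T$ at the average of its first $T$ iterates. We give a short proof of this theorem, with the same constant and for every symmetric cone, from textbook facts about Euclidean Jordan algebras. The step that previously relied on the Golden–Thompson inequality is carried out by completing a square and integrating.

## 1 Introduction

To maximize a concave function $F$ over the unit simplex, the multiplicative gradient (MG) method rescales each coordinate by the corresponding partial derivative:

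$$x^{t+1}_i := x^t_i\,\nabla_i F(x^t). \tag{MG}$$

A classical instance is Cover's algorithm for log-optimal investment [1]. For $D$-optimal design, Cohen et al. [2] obtained an $O(1/T)$ guarantee for the averaged iterate by telescoping $\ln x^t$ and using the convexity of $\ln\nabla F$. Lin et al. [3] carried this argument over to density matrices, for quantum state tomography. Zhao [4, Theorem 1] then proved the rate for a generalized MG method on an arbitrary symmetric cone, and this is the theorem that concerns us. More recently, Chu and Li [5] analyzed MG-type methods through mirror descent. Their framework uses a different second-order hypothesis and is confined to the simplex.

Outside the simplex, the iterates have to be normalized, and the main difficulty is to show that the normalizing constant is at most one. Both [3] and [4] quote the Golden–Thompson inequality for this. Even for matrices, the usual proofs of that inequality need substantial tools, such as the Lie–Trotter formula with trace inequalities for long products [6], or pinching with tensor powers [7]. The version for Euclidean Jordan algebras (EJAs) needed in [4] comes from a separate paper by Tao et al. [8]. The proof in [4] also develops the operator monotonicity of the logarithm, a growth bound based on Fenchel conjugates, and a variational formula for the largest eigenvalue.

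In this work we prove Zhao's theorem without assuming any of these results.

i) We bound the normalizing constant by completing a square in a nonnegative quadratic form and integrating over one scalar parameter (Lemma 1). The computation is the same in every EJA, including the exceptional one.

ii) We keep the normalizing constant as an additive multiple of the identity in $\ln x^{t+1}$, so operator monotonicity is not needed.

iii) We bound the objective gap by one tangent inequality at a rescaled point, so conjugate functions are not needed.

The telescoping scheme is that of [2–4], and the main simplification is i). The statement of Lemma 1 is a dual form of the Golden–Thompson inequality. For matrices, it is the known variational lower bound on relative entropy [9, 10]. In EJAs, Sonoda et al. [11, Theorem 4.11] obtain the closely related monotonicity of relative entropy under measurements, by way of Rényi divergences, pinching and tensor powers. The idea of expressing relative entropy as an integral of quadratic minimization problems goes back to Pusz and Woronowicz [12] and Kosaki [13]. For Hermitian matrices, our proof of Lemma 1 amounts to using resolvents as trial functions in Kosaki's formula. Our observation is that this computation needs no associative product: it is enough that the quadratic representation preserves the cone.

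### 1.1 The problem class

Let $\mathcal K$ be a symmetric cone, realized as the cone of squares of an EJA $\mathbb V$ with identity $e$ (see Section 2). We consider

$$F^* := \sup_{x\in\mathcal C}F(x),\qquad \mathcal C:=\{x\in\mathcal K:\ \operatorname{tr}(x)=1\}, \tag{P}$$

and write $\delta(x):=F^*-F(x)$ and $\operatorname{ri}\mathcal C=\mathcal C\cap\operatorname{int}\mathcal K$. Throughout, $F:\mathcal K\to\mathbb R\cup\{-\infty\}$ satisfies:

**(A1)** $F$ is concave on $\mathcal K$, and is finite and differentiable on $\operatorname{int}\mathcal K$.

**(A2)** $F$ is 1-logarithmically-homogeneous: $F(sx)=F(x)+\ln s$ for all $s>0$ and $x\in\operatorname{int}\mathcal K$.

**(A3)** $\nabla F(x)\in\operatorname{int}\mathcal K$ for all $x\in\operatorname{int}\mathcal K$.

These properties are all part of the setting of [4, Section 1.1]. We do not need the composite form $F=f\circ A$ or the third derivatives assumed there. The remaining hypothesis of [4], gradient log-convexity, is recalled in Section 3.4. Differentiating (A2) in $s$ and in $x$ gives

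$$\langle\nabla F(x),x\rangle=1,\qquad \nabla F(sx)=s^{-1}\nabla F(x),\qquad\forall\, s>0,\ x\in\operatorname{int}\mathcal K. \tag{1}$$

Applications include positron emission tomography, $D$-optimal design, quantum state tomography and the semidefinite relaxation of Boolean quadratic programs. Checking gradient log-convexity for these examples is separate from the convergence theorem and is done in [4, Section 4].

## 2 Background

Every symmetric cone is of the form $\mathcal K=\{h^2:h\in\mathbb V\}$ for a finite-dimensional EJA $(\mathbb V,\circ)$ [14, Theorem III.3.1]. Let $n$ be the rank of $\mathbb V$. Inner products and gradients refer to $\langle x,y\rangle:=\operatorname{tr}(x\circ y)$, for which each multiplication operator $L(h):z\mapsto h\circ z$ is self-adjoint. We write $x\preceq y$ if $y-x\in\mathcal K$. We use three standard facts.

**Spectral decomposition** [14, Theorem III.1.2]. Each $x\in\mathbb V$ can be written as $x=\sum_{i=1}^n\lambda_ip_i$ with real eigenvalues $\lambda_i$, where

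$$p_i^2=p_i,\qquad \operatorname{tr}(p_i)=1,\qquad p_i\circ p_j=0\ \ (i\ne j),\qquad \textstyle\sum_ip_i=e.$$

Scalar functions act by $\varphi(x):=\sum_i\varphi(\lambda_i)p_i$. The cone $\mathcal K$ consists of the elements with nonnegative eigenvalues, and $\operatorname{int}\mathcal K$ of those with positive eigenvalues. In particular, for $c\in\mathbb R$, we have $x\preceq ce$ exactly when all eigenvalues of $x$ are at most $c$.

**Self-duality** [14, Theorem III.2.1]. We have $\langle x,y\rangle\ge0$ for all $x,y\in\mathcal K$.

**Quadratic representation.** Let $P(h):=2L(h)^2-L(h^2)$. By this definition, $P(h)$ is self-adjoint and is homogeneous quadratic in $h$, $P(e)$ is the identity map, and $P(h)e=h^2$. Moreover,

$$P(h)\mathcal K\subseteq\mathcal K,\qquad\forall\, h\in\mathbb V. \tag{2}$$

This is [14, Proposition III.2.2] for invertible $h$, and it extends to all $h$ by continuity. For Hermitian matrices, $P(H)Z=HZH$, so (2) says that $HZH$ is positive semidefinite whenever $Z$ is.

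## 3 The generalized MG method and its convergence

### 3.1 The method

Starting from $x^0\in\operatorname{ri}\mathcal C$, the method of [4] computes, for $t\geq 0$,

$$\hat x^{t+1}:=\exp\big(\ln x^t+\ln\nabla F(x^t)\big),\qquad x^{t+1}:=\hat x^{t+1}/\operatorname{tr}(\hat x^{t+1}). \tag{GMG}$$

Exponentials have positive eigenvalues. Hence, by (A3) and induction, all the iterates $x^t$ are well defined and lie in $\operatorname{ri}\mathcal C$.

### 3.2 A one-step conic inequality

**Proposition 1.** *Under (A1)–(A3), the iterates of (GMG) satisfy*

$$\ln\nabla F(x^t)\preceq\ln x^{t+1}-\ln x^t,\qquad\forall\, t\ge0.$$

We deduce this from the next lemma. When $\mathbb V=\mathbb R$, the lemma is the inequality $\ln s\le s-1$ at $s=xg/y$.

**Lemma 1.** *For all $x,g,y\in\operatorname{int}\mathcal K$,*

$$\langle y,\ \ln x+\ln g-\ln y\rangle\le\langle x,g\rangle-\operatorname{tr}(y). \tag{3}$$

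*Proof.* Take spectral decompositions $x=\sum_ia_ip_i$ and $y=\sum_jb_jq_j$, and define

$$Q_{ij}(h):=\langle p_i,P(h)q_j\rangle,\qquad h\in\mathbb V.$$

By (2) and self-duality, each $Q_{ij}$ is a nonnegative quadratic form. Since $\sum_ip_i=\sum_jq_j=e$, and $P(h)$ is self-adjoint with $P(h)e=h^2$, we have

$$\sum_{i,j}a_iQ_{ij}(h)=\langle x,h^2\rangle,\qquad\sum_{i,j}b_jQ_{ij}(h)=\langle y,h^2\rangle. \tag{4}$$

For any nonnegative quadratic form $Q$ and any $\alpha,\beta>0$, completing the square gives

$$\alpha Q(u)+\beta Q(v)-\frac{\alpha\beta}{\alpha+\beta}\,Q(u+v)=\frac{Q(\alpha u-\beta v)}{\alpha+\beta}\ge0. \tag{5}$$

For $\tau>0$, split the identity as $e=u_\tau+v_\tau$, where

$$u_\tau:=g\circ(g+\tau e)^{-1},\qquad v_\tau:=\tau(g+\tau e)^{-1}.$$

Apply (5) to $Q_{ij}$, $u_\tau$ and $v_\tau$, with $\alpha=a_i$ and $\beta=b_j/\tau$. Summing over $i,j$, and using (4) and $Q_{ij}(e)=\langle p_i,q_j\rangle$, we get

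$$\langle x,u_\tau^2\rangle+\frac1\tau\langle y,v_\tau^2\rangle\ \ge\ \sum_{i,j}\frac{b_j\langle p_i,q_j\rangle}{\tau+b_j/a_i}. \tag{6}$$

It remains to integrate. For $\lambda>0$,

$$\int_0^\infty\frac{\lambda\,d\tau}{(\tau+\lambda)^2}=1,\qquad\int_0^\infty\Big(\frac1{\tau+\lambda}-\frac1{\tau+1}\Big)d\tau=-\ln\lambda. \tag{7}$$

The elements $u_\tau^2$ and $v_\tau^2/\tau$ are obtained by applying to $g$ the scalar functions

$$\lambda\mapsto\frac{\lambda^2}{(\tau+\lambda)^2}\qquad\text{and}\qquad\lambda\mapsto\frac{\tau}{(\tau+\lambda)^2}=\frac1{\tau+\lambda}-\frac{\lambda}{(\tau+\lambda)^2},$$

respectively. Using (7) at each eigenvalue of $g$ therefore gives

$$\int_0^\infty u_\tau^2\,d\tau=g,\qquad\int_0^\infty\Big(\frac{v_\tau^2}{\tau}-\frac{e}{\tau+1}\Big)d\tau=-\ln g-e.$$

Now subtract $\operatorname{tr}(y)/(\tau+1)$ from both sides of (6), noting that $\operatorname{tr}(y)=\langle y,e\rangle=\sum_{i,j}b_j\langle p_i,q_j\rangle$. Integrating over $\tau\in(0,\infty)$ yields

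$$\langle x,g\rangle-\langle y,\ln g\rangle-\operatorname{tr}(y)\ \ge\ \sum_{i,j}b_j\langle p_i,q_j\rangle(\ln a_i-\ln b_j)=\langle y,\ln x-\ln y\rangle,$$

which is (3). ∎

*Proof of Proposition 1.* Put $c_t:=\ln\operatorname{tr}(\hat x^{t+1})$. By (GMG),

$$\ln x^t+\ln\nabla F(x^t)-\ln x^{t+1}=c_te.$$

Apply Lemma 1 with $(x,g,y)=(x^t,\nabla F(x^t),x^{t+1})$. Since $\operatorname{tr}(x^{t+1})=1$, the left side of (3) equals $c_t$, and by (1) the right side equals $0$. Hence $c_t\le0$, which proves the claim. ∎

**Remark 1.** For $a,b\in\mathbb V$, the choice $x=\exp(a)$, $g=\exp(b)$ and $y=\exp(a+b)$ makes the left side of (3) vanish. Thus the argument above also proves the Golden–Thompson inequality of [8], namely $\operatorname{tr}\exp(a+b)\le\operatorname{tr}(\exp(a)\circ\exp(b))$, in every EJA.

### 3.3 A bound on the objective gap

The next statement is the gap bound of [4, Proposition 3]. We prove it directly from concavity.

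**Proposition 2.** *Assume (A1) and (A2). If $x\in\operatorname{ri}\mathcal C$ and $\nabla F(x)\preceq\rho e$ for some $\rho>0$, then $\delta(x)\le\ln\rho$.*

*Proof.* Let $w:=\rho x$. By (1), we have $\nabla F(w)\preceq e$ and $\langle\nabla F(w),w\rangle=1$. For every $z\in\mathcal C$, concavity and self-duality then give

$$F(z)\le F(w)+\langle\nabla F(w),z-w\rangle\le F(w)+\operatorname{tr}(z)-1=F(x)+\ln\rho.\qquad∎$$

### 3.4 The convergence theorem

**Definition 1** ([4, Definition 1])**.** A function $F$ satisfying (A3) is *gradient log-convex* if, for all $x,y\in\operatorname{ri}\mathcal C$ and $s\in[0,1]$,

$$\ln\nabla F\big(sx+(1-s)y\big)\preceq s\ln\nabla F(x)+(1-s)\ln\nabla F(y).$$

By induction, the same inequality then holds for all finite convex combinations.

**Theorem 1** (Zhao [4, Theorem 1])**.** *Let $\mathcal K$ be any symmetric cone, and let $F$ be gradient log-convex and satisfy (A1)–(A3). Run (GMG) from any $x^0\in\operatorname{ri}\mathcal C$. Then for every $T\ge1$, the average $\bar x^T:=\frac1T\sum_{t=0}^{T-1}x^t$ satisfies*

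$$\delta(\bar x^T)\le\frac{\ln\big(1/\lambda_{\min}(x^0)\big)}{T}.$$

*Proof.* Put $D:=\ln(1/\lambda_{\min}(x^0))$, so that $-\ln x^0\preceq De$. The eigenvalues of $x^T$ are positive and sum to one, so $\ln x^T\preceq0$. Gradient log-convexity and Proposition 1 give

$$T\ln\nabla F(\bar x^T)\ \preceq\ \sum_{t=0}^{T-1}\ln\nabla F(x^t)\ \preceq\ \ln x^T-\ln x^0\ \preceq\ De.$$

Every eigenvalue of $\nabla F(\bar x^T)$ is therefore at most $\rho:=\exp(D/T)$. Proposition 2 now gives $\delta(\bar x^T)\le D/T$. ∎

In particular, the starting point $x^0=e/n$ gives $\delta(\bar x^T)\le(\ln n)/T$.

**Remark 2.** The same proof covers two familiar variants.

First, the 2026 revision of [4] allows $F(sx)=F(x)+\theta\ln s$ with $\theta>0$ in place of (A2). Dividing $F$ by $\theta$ preserves the other hypotheses and leaves the iterates $x^t$ of (GMG) unchanged. The bound in Theorem 1 is then multiplied by $\theta$.

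Second, under the hypotheses of Theorem 1, one may replace $\ln\nabla F(x^t)$ in (GMG) by $\eta\ln\nabla F(x^t)$ with $\eta\in(0,1]$ (see, e.g., [5] for such step sizes). Apply Lemma 1 with $g=\nabla F(x^t)^\eta$. The scalar inequality $\lambda^\eta\le\eta\lambda+1-\eta$ gives $g\preceq\eta\nabla F(x^t)+(1-\eta)e$, so $\langle x^t,g\rangle\le1$ and again $c_t\le0$. The bound in Theorem 1 is then divided by $\eta$.
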